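# The Exact Number of Mixup Points Needed to Recover the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained with Mixup is shown convex combinations of data points in place of the data. Chidambaram et al. (2022) proved that this need not lose information: $m$ generic points are determined by all $\binom m2$ of their midpoints. We determine how far this count can be reduced. For every $m\ge10$ and in every dimension, $\lceil 15m/13\rceil$ suitably chosen midpoints determine the data almost surely, and any fewer almost surely do not. We then let the mixing weights be random and hidden, as they are in Mixup itself. For $m\ge16$ points in $\mathbb R^n$ with $n\ge2$, the optimal count is $\max\{6/5,\ n/(n-1)\}\,m$ up to an additive 4, and it is exactly $\lceil 6m/5\rceil$ when $n\ge10$. Finally, for $n\ge4$, two shuffled epochs of Mixup determine the data with high probability, while one epoch does not.

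## 1 Introduction

Mixup (Zhang et al., 2018) trains a model on convex combinations of pairs of examples. Chidambaram et al. (2022) observed that such a model can fit the original data even when it sees essentially nothing but midpoints. To explain why this is possible, they proved in their Section 2.5 that generic points are determined by the unordered collection of all their midpoints.

That theorem uses $\binom m2$ mixed points, whereas an epoch of training contains only $m$. It also fixes every mixing weight at $1/2$, whereas a $\mathrm{Beta}(\alpha,\alpha)$ distribution introduces a new unknown with every mixed point. In this paper we ask how many mixed points are really needed, in both settings.

Counting unknowns suggests $m$ midpoints, or $nm/(n-1)$ mixed points in $\mathbb R^n$ when the weights are hidden. The first guess is wrong, and the second is wrong above dimension six. The reason is that the same observations can be paired up in another way to give a different dataset.

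**Main Contributions and Related Work.** We prove the following values for the least number of mixed points that determine the data almost surely.

| Weights | Range | Optimal number of mixed points |
|---|---|---|
| equal to $1/2$ | $n\ge1,\ m\ge10$ | $\lceil 15m/13\rceil$ |
| hidden | $2\le n\le6,\ m\ge16$ | $\frac{n}{n-1}m$, up to $+4$ |
| hidden | $7\le n\le9,\ m\ge16$ | $\frac65m$, up to $+4$ |
| hidden | $n\ge10,\ m\ge16$ | $\lceil 6m/5\rceil$ |

Section 2 treats midpoints. Recovery from *all* pairwise sums goes back to Selfridge & Straus (1958). For the related InstaHide scheme, Huang et al. (2020) recover Gaussian data of dimension $\Omega(\log m)$ from $O(m\log m)$ random mixtures with fixed weights. The closest work in method concerns unlabeled *distances* (Gortler et al., 2019; Connelly et al., 2020), and we borrow its strategy of reading a graph off the relations among its measurements. For distances on a line, the relevant condition is 3-connectivity, which requires $3m/2$ edges. Midpoints behave differently, and our optimal graphs split into components of bounded size.

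Section 3 treats hidden weights, which give a convex version of 2-sparse dictionary learning. Sitharam et al. (2014) studied the parameter count for that problem, in connection with local uniqueness when the pairs are known. Global uniqueness has been studied under other models of the samples (Spielman et al., 2012; Hillar & Sommer, 2015; Cohen & Gillis, 2019). To our knowledge, neither the constant $15/13$ nor the constant $6/5$ has been obtained before.

Like the theorem they sharpen, our results concern uniqueness from exact observations. Efficient recovery, noise and training dynamics are outside our scope.

## 2 Recovering the Data from Midpoints

In this section we find the optimal number of midpoints. We fix the model in Section 2.1, prove the lower bound in Section 2.2, and match it in Section 2.3.

### 2.1 Setup

The data $x=(x_1,\dots,x_m)$ are points of $\mathbb R^n$ with a joint density. A *design* $G$ is a loopless multigraph on $[m]$, chosen independently of $x$, whose edges are labeled $1,\dots,N$. An edge $e=ij$ with $i<j$ and weight $\lambda_e$ produces the mixed point
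$$z_e=\lambda_ex_i+(1-\lambda_e)x_j.$$
The observer knows $m$ and sees only the list $z=(z_e)$. Throughout this section, all weights are known to equal $1/2$.

**Definition 2.1.** An *explanation* of $z$ is a design $H$ on $[m]$ together with points $x'_1,\dots,x'_m\in\mathbb R^n$ that produce $z$. We say that $z$ *determines* $x$ if $x'$ is a reordering of $x$ in every explanation. A design is *identifying* if this has probability 1, and *ambiguous* if it has probability 0.

Let $A_G\in\{0,1\}^{N\times m}$ be the edge-vertex incidence matrix, so that $2z=A_Gx$. A *relation* of $G$ is a vector $r\in\ker A_G^\top$. Equivalently, it assigns numbers to the edges so that the sum at every vertex is zero.

**Relation to Prior Work.** Chidambaram et al. (2022) consider the complete graph. As in their proof, we give the observer neither the class labels nor the pair behind each midpoint, and we allow a competing dataset to lie anywhere in $\mathbb R^n$.

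### 2.2 A Recovery Failure Case

Suppose $G$ contains a path $a,u,v,b$ in which $u$ and $v$ have degree two. The substitution
$$x'_u=x_v+x_b-x_a,\qquad x'_v=x_u+x_a-x_b$$
exchanges two midpoints and preserves the rest, so recovery fails. More generally, call distinct edges $e,f$ *twins* if $r_e=r_f$ for every relation $r$.

**Lemma 2.2.** Let $m\ge4$, and let $G$ be a simple design that is not ambiguous. Then $A_G$ has rank $m$, every degree is at least two, and no component is bipartite or a triangle. Moreover, any two twins share a vertex.

**Proof Sketch.** Exchanging twins preserves the column space of $A_G$ and so gives an explanation. This explanation is new unless the exchange comes from a symmetry of $G$.

**Theorem 2.3.** For $m\ge4$, every design with $N<15m/13$ is ambiguous.

**Proof Sketch.** By Lemma 2.2, a component with $k$ more edges than vertices has at most $6k+1$ vertices, and at most 6 if $k=1$. The best ratio therefore occurs at $k=2$.

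### 2.3 Sufficient Conditions for Recovery

The proof of Theorem 2.3 points to the following graphs.

**Definition 2.4 (Triangle Tree).** Take a tree with at least three leaves and no vertex of degree two. Subdivide any subset of its edges once. At each leaf, attach a triangle consisting of that leaf and two new vertices. We call the result a *triangle tree*.

For example, a fully subdivided star with three leaves gives 13 vertices and 15 edges.

**Theorem 2.5.** Every disjoint union of triangle trees is identifying.

**Proof Sketch.** Every explanation has the same relations as $G$. The magnitudes of their entries identify the triangles, and the signs fix the order of the edges along the connecting paths.

**Corollary 2.6.** For all $n\ge1$ and $m\ge10$, the smallest identifying design has exactly $\lceil15m/13\rceil$ edges.

## 3 Recovery under General Mixing Distributions

We now draw the weights independently of each other and of $x$ from a distribution $\mathbb P_f$ that has a density and support $[0,1]$. This covers every $\mathrm{Beta}(\alpha,\alpha)$. An explanation is now a triple $(H,x',\lambda')$ with arbitrary $\lambda'\in[0,1]^N$, and Definition 2.1 is otherwise unchanged. We assume $n\ge2$.

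### 3.1 When Counting Parameters Is Not Enough

Write $z=\Phi_G(x,\lambda)$, and let $d_e=x_i-x_j$ for $e=ij$. The differential of $\Phi_G$ is
$$d\Phi_G(p,t)_e=\lambda_ep_i+(1-\lambda_e)p_j+t_ed_e.\tag{1}$$

**Definition 3.1.** A design is *rigid* if $d\Phi_G$ is injective at some $(x,\lambda)$. Since $\Phi_G$ is polynomial, the differential is then injective at almost every $(x,\lambda)$.

**Theorem 3.2.** If $N<nm/(n-1)$, then $G$ is ambiguous. If $N<6m/5$, then
$$\Pr[z\text{ determines }x]\le(1-q)^{(6m-5N)/7},\qquad q=\mathbb P_f\big((0.45,0.55)\big)^3>0.$$

**Proof Sketch.** The first claim is a dimension count. For the second, a sparse design has many adjacent vertices of degree two. A weighted form of the exchange in Section 2.2 works whenever the three weights involved are near $1/2$.

### 3.2 Sufficient Conditions for Recovery

To reach $6m/5$ we must use many vertices of degree two. We therefore adapt the notion of redundant rigidity (Hendrickson, 1992) to subdivided graphs.

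**Definition 3.3.** Let $G$ be obtained from a loopless multigraph $K$, its *core*, by subdividing some edges once. Only edges without a parallel copy may be subdivided. For a core edge $g$, obtain $G-g$ by deleting the one or two edges representing $g$, along with its subdivision vertex if there is one. We call $G$ *redundant* if $K$ has an edge and every $G-g$ is rigid.

**Theorem 3.4.** A redundant design is identifying in each of the following cases:

1. $n\ge5$;
2. $n=4$ and every core vertex lies on an unsubdivided edge;
3. $n=3$ and no edge is subdivided;
4. $n=2$, no edge is subdivided, and $K$ is simple.

**Proof Sketch.** Comparing tangent spaces confines each competing segment to a line or plane spanned by the true data. The intersections of these flats locate the core. Each subdivision vertex then has two candidate positions, and convexity excludes one.

**Theorem 3.5.** Let $m\ge16$ and $c_n=\max\{6/5,\ n/(n-1)\}$. The least number $N_n(m)$ of edges in an identifying design satisfies
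$$c_nm\le N_n(m)\le c_nm+4.$$
For $n\ge10$, we have $N_n(m)=\lceil6m/5\rceil$.

**Proof Sketch.** A design is rigid if its vertices are covered by the interiors of edge-disjoint paths with at most $n$ edges each. A prism splits into paths with three edges, and subdivision turns these into paths with at most six. This is why dimension six is critical.

**Remark 3.6.** Revealing the mixed labels does not change Corollary 2.6 or Theorem 3.5 for i.i.d. data from finitely many classes. With positive probability all points belong to one class. Conditionally on this event, the labels carry no information and the data still have a density, so the lower bounds apply.

### 3.3 The Number of Epochs Needed for Recovery

The designs above are chosen carefully, but ordinary shuffling is within a factor of two of optimal. A *shuffled epoch* mixes each $x_i$ with $x_{\pi(i)}$, using a fresh uniformly random permutation $\pi$ and independent weights. A fixed point of $\pi$ produces the data point itself, which an explanation can represent with weight 1.

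**Theorem 3.7.** Let $n\ge4$ and $m\ge2$. Almost surely, one shuffled epoch does not determine the data. Two shuffled epochs determine the data with probability $1-O(1/m)$, where the implied constant is absolute.

**Proof Sketch.** After self-pairs are removed, two epochs typically form a subdivided 4-regular graph. An Eulerian orientation supplies the paths needed for redundancy.

## 4 Conclusion

The midpoint theorem of Chidambaram et al. (2022) can be improved from $\binom m2$ observations to $\lceil15m/13\rceil$, and no further. In dimension at least ten, hiding the weights raises the answer only to $\lceil6m/5\rceil$. Whether recovery at these counts can be made efficient and stable under noise remains open.

## A Full Proofs for Section 2

### A.1 Proof of Lemma 2.2

Write $A=A_G$. If $A\sigma=0$ for some $\sigma\ne0$, then adding multiples of $\sigma$ to the first coordinates of the data gives infinitely many explanations. So $A$ has rank $m$. A bipartite component, including an isolated vertex, would supply such a $\sigma$ with entries $\pm1$ on its two sides.

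Suppose $u$ is a leaf with neighbor $a$. Choose $b\notin\{u,a\}$, replace the edge $ua$ by $ub$, and replace $x_u$ by $x_u+x_a-x_b$. Suppose instead that a component is a triangle. Choose $b$ outside it, and replace its three vertices by leaves attached to $b$, placed at $2z_e-x_b$ for its three edges $e$. Both operations preserve $z$ and almost surely change the dataset, so neither case occurs.

Now let $e,f$ be twins, and let $P$ be the permutation matrix exchanging them. Then $P$ fixes every relation. It therefore preserves the orthogonal complement of the relations, which is the column space of $A$. Hence $A=PAQ$ for some $m\times m$ matrix $Q$, and $x'=Qx$ is an explanation with incidence matrix $PA$.

If $Q$ is not a permutation matrix, then $Qx$ is almost surely not a reordering of $x$. So $Q$ is a permutation matrix. This means that $G$ has an automorphism $\tau$ which exchanges $e$ and $f$ and maps every other edge to itself.

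Suppose $e$ and $f$ are disjoint. Then $\tau$ moves each of their four endpoints $u$, so any further edge at $u$ must be $u\tau(u)$. Each endpoint has such an edge, because its degree is at least two. The four vertices thus form a component that is a 4-cycle. This is bipartite, a contradiction. ∎

### A.2 Proof of Theorem 2.3

Suppose $G$ is not ambiguous. Repeating an edge of an ambiguous design keeps it ambiguous, so we may delete repeated edges and assume that $G$ is simple. Consider a component with $v$ vertices and $v+k$ edges. We show that $v\le13k/2$.

All degrees are at least two, so $k\ge0$. If $k=0$, the component is an odd cycle of length at least five. Every relation vanishes on it, so it has disjoint twins, contrary to Lemma 2.2. Thus $k\ge1$.

Let $c$ be the number of vertices of degree at least three. The edges split into $c+k$ *threads*, which are paths or cycles that start and end at these vertices and otherwise pass through vertices of degree two. Counting ends gives $3c\le2(c+k)$, so $c\le2k$. Let $t$ be the number of closed threads. Connectivity requires at least $c-1$ threads that are not closed, so $t\le k+1$.

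If $e_1,e_2,e_3$ are consecutive in a thread, every relation satisfies $r_{e_1}=-r_{e_2}=r_{e_3}$. So $e_1$ and $e_3$ are twins and share a vertex, which forces the whole thread to be a triangle. A closed thread therefore has two interior vertices, and any other thread has at most one. Hence
$$v\le c+(c+k)+t\le6k+1.$$
For $k\ge2$, this is at most $13k/2$.

For $k=1$ we must exclude $v=7$. Equality forces $c=t=2$, so the component consists of two triangles joined by a path with two edges. Its relations form a space of dimension one, spanned by
$$(1,1,-1\mid-2,2\mid-1,-1,1).$$
The three blocks are the first triangle, the path and the second triangle. Both triangles contain an edge with entry $1$, and these edges are disjoint twins. So $v\le6$.

Summing over the components gives $m\le\frac{13}2(N-m)$, that is, $N\ge15m/13$. ∎

### A.3 Proof of Theorem 2.5

We use the classical description of the nonzero relations of minimal support in a loopless multigraph (Zaslavsky, 1982; Villarreal, 1995). Their supports are exactly:

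- the even cycles, including pairs of parallel edges;
- the unions of two odd cycles that share exactly one vertex;
- the unions of two vertex-disjoint odd cycles and a path that joins them and meets them only at its ends.

In the first two cases, all nonzero entries have equal magnitude. In the third, up to scaling, they are $\pm1$ on the cycles and $\pm2$ on the path. The signs are forced by the zero sums at the vertices.

Every component of $G$ contains an odd cycle, so $A_G$ has rank $m$. If a design $H$ has $\operatorname{col}(A_G)\not\subseteq\operatorname{col}(A_H)$, then it can explain $z$ only when $x$ lies in a proper subspace. There are finitely many $H$. So almost surely every explanation has $\operatorname{col}(A_G)\subseteq\operatorname{col}(A_H)$, with equality by dimension. This reduction follows Chidambaram et al. (2022).

Fix such an explanation $(H,x')$. Then $G$ and $H$ have the same relations. In particular $H$ is simple, since $G$ has no relation supported on two edges.

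Consider one component of $G$. Let $T_1,\dots,T_\ell$ be the edge sets of its triangles, attached at the leaves $a_1,\dots,a_\ell$, where $\ell\ge3$. Let $P_{ij}$ be the edge set of the path from $a_i$ to $a_j$. The minimal relation $r^{ij}$ on $T_i\cup P_{ij}\cup T_j$ has six entries of magnitude 1, and its other nonzero entries have magnitude 2. So in $H$, the edges $T_i\cup T_j$ form two vertex-disjoint triangles, and $P_{ij}$ is a path joining them.

**Claim 1.** Each $T_i$ is a triangle in $H$.

**Proof of Claim 1.** Otherwise two edges $e,f$ of $T_i$ are adjacent in $H$, and the third is disjoint from both. For every $j\ne i$, some edge of $T_j$ must then complete $e,f$ to a triangle. Two different choices of $j$ give parallel edges in $H$, a contradiction.

Let $e,f$ be the edges of $T_i$ at $a_i$ in $G$, and let $g$ be the third. In $r^{ij}$, the edges $e,f$ have the same sign and $g$ has the opposite sign. So in $H$ the path $P_{ij}$ ends at the common vertex $a'_i$ of $e$ and $f$, and
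$$x'_{a'_i}=z_e+z_f-z_g=x_{a_i}.\tag{2}$$

**Claim 2.** The edges of each $P_{1j}$ occur in the same order in $G$ and $H$.

**Proof of Claim 2.** Let $E=\bigcup_jP_{1j}$. The set $E\cup T_1$ supports no nonzero relation of $G$, so its rows in $A_H$ are independent. In $H$ it is therefore a connected graph with no more edges than vertices, and $T_1$ is its only cycle. Hence $E$ is a tree in $H$ as well as in $G$.

Put $D(e)=\{j:e\in P_{1j}\}$. In either tree, if $e$ precedes $f$ on $P_{1j}$, then $D(e)\supseteq D(f)$. The two orders thus agree except possibly among edges with equal $D$. By the construction of $G$, two edges have equal $D$ only if they are the halves of one subdivided edge. Such a pair occupies the same two consecutive positions in both orders.

Normalize $r^{1j}$ to equal $+1$ on the edges of $T_1$ at $a_1$. In both graphs, the edge in position $s$ of the path then has entry $2(-1)^s$. This fixes the order within each pair and proves the claim.

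A midpoint and one endpoint determine the other endpoint. By (2) and the two claims, every data point of the component occurs in $x'$. This holds for all components, and the $m$ data points are distinct, so $x'$ is a reordering of $x$. ∎

### A.4 Proof of Corollary 2.6

Theorem 2.3 gives the lower bound. For the upper bound we use two families of triangle trees.

- The star with three leaves gives any number of vertices from 10 to 13, with two more edges than vertices.
- The tree with four leaves and two vertices of degree three gives any number from 14 to 19, with three more edges than vertices.

Let $k=\lceil2m/13\rceil\ge2$, so that $13(k-1)/2<m\le13k/2$. If $k$ is even, then $k/2$ components of the first type realize every size in $[5k,13k/2]$. If $k$ is odd, then one component of the second type and $(k-3)/2$ of the first realize every size in $[5k-1,(13k-1)/2]$.

In each case the interval contains $m$, where for $k=2$ we use $m\ge10$. The resulting design has $m+k=\lceil15m/13\rceil$ edges. ∎

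## B Full Proofs for Section 3

Almost surely, all weights lie in $(0,1)$ and every set of at most $n+1$ data points is affinely independent. We assume this throughout. We also use the following observation.

**Observation B.1.** If the differential (1) is injective at a configuration of distinct points, then every vertex lies on two edges with linearly independent directions.

Indeed, at any other vertex $w$ we could choose $p_w\neq0$ parallel to all its edges and cancel its contribution using $t$.

### B.1 Proof of Theorem 3.2

Suppose $G$ is not rigid. Almost surely $d\Phi_G$ has its maximal rank at $(x,\lambda)$, and hence on a neighborhood. By the constant rank theorem, $\Phi_G$ is constant along a curve through $(x,\lambda)$. The points must move along this curve, since the points and $z$ determine the weights. So $G$ is ambiguous. Rigidity requires $nm+N\le nN$, which proves the first claim.

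For the second claim we may assume that $G$ is rigid, so every vertex has two distinct neighbors. Let $m_2$ count the vertices of degree two, and let $s$ count the edges joining two of them. Then $2m_2\le N+s$ and $2N\ge3m-m_2$. It follows that
$$s\ge6m-5N.$$

Each of these $s$ edges $uv$ is the middle of a triple $au,uv,vb$, and we claim that $a\ne b$. If $a=b$, let $p_u,p_v$ vary parallel to the plane of the triangle, and vary its three weights. Then (1) maps a space of dimension 7 into one of dimension 6, contradicting rigidity.

Each edge lies in at most three triples, so each triple meets at most six others. We can therefore choose at least $s/7$ edge-disjoint triples. Independently and with probability $q$, each has all three weights in $(0.45,0.55)$. It suffices to show that recovery almost surely fails when this happens for one triple.

Write $\hat y=(y,1)$ for $y\in\mathbb R^n$, and let $z_1,z_2,z_3$ be the mixed points of the triple. Choose positive $\alpha,\mu,\nu,\beta$ such that
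$$Z_1=\alpha\hat x_a+\mu\hat x_u,\qquad Z_2=\mu\hat x_u+\nu\hat x_v,\qquad Z_3=\nu\hat x_v+\beta\hat x_b$$
are positive multiples of $\hat z_1,\hat z_2,\hat z_3$. Consecutive ratios among $\alpha,\mu,\nu,\beta$ lie in $(9/11,11/9)$. Since $\frac9{11}+\frac{81}{121}>\frac{11}9$, we have $\nu+\beta>\alpha$ and $\alpha+\mu>\beta$. Thus
$$U=Z_3-\alpha\hat x_a,\qquad V=Z_1-\beta\hat x_b$$
have positive last coordinates. They are therefore positive multiples of $\hat x'_u,\hat x'_v$ for some points $x'_u,x'_v$.

The identities $Z_3=\alpha\hat x_a+U$, $Z_2=U+V$ and $Z_1=V+\beta\hat x_b$ give
$$z_3\in[x_a,x'_u],\qquad z_2\in[x'_u,x'_v],\qquad z_1\in[x'_v,x_b].$$
So replacing $x_u,x_v$ by $x'_u,x'_v$ gives an explanation. Given the weights, $x'_u$ is a fixed combination of $x_a,x_v,x_b$ with three nonzero coefficients. It is almost surely not a data point. ∎

### B.2 Proof of Theorem 3.4

We need the following lemma, which is a version of the tangent space argument of Connelly (2005).

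**Lemma B.2.** Let $G$ be rigid. Almost surely, every explanation $(H,x',\lambda')$ has distinct points and weights in $(0,1)$. Moreover, $d\Phi_H$ is injective at $(x',\lambda')$ and has the same image $T$ as $d\Phi_G$ at $(x,\lambda)$.

Almost surely, the differentials of all the designs $G-g$ are injective at the true parameters. Then so is that of $G$. Indeed, a kernel vector has $p=0$ on the vertices of $G-g$. At a deleted subdivision vertex, $p$ is then parallel to two independent directions, so it vanishes there too. Finally, $p=0$ forces $t=0$.

So Lemma B.2 applies, and Observation B.1 holds in every explanation. Fix one, and write $d'_e$ for its edge directions.

**Part I: Confining the segments.** For a core edge $g$, let $F_g$ be the line or plane spanned by its two or three true data points. Let $e$ be an edge of $G$ belonging to $g$. We claim that
$$\text{if a vector of }T\text{ is supported on }e,\text{ then its entry is parallel to }F_g.\tag{3}$$

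Write the vector as $d\Phi_G(p,t)$. Injectivity for $G-g$ gives $p=0$ on the vertices of $G-g$. If $g$ is unsubdivided, the entry is $t_ed_e$. Otherwise, let $v$ be its subdivision vertex and $f$ its other half. The equation at $f$ makes $p_v$ a multiple of $d_f$, so the entry lies in $\operatorname{span}(d_e,d_f)$. This proves (3).

Varying $\lambda'_e$ alone shows that $T$ contains the vector supported on $e$ with entry $d'_e$. Since $z_e\in F_g$, the segment of $e$ in the explanation lies in $F_g$.

**Part II: The case $n=2$.** Suppose a vertex $w$ of $H$ has exactly two edges $e,f$. Their directions are independent. Take $p_w=d'_f$, and use $t_f$ to cancel its effect on $f$. The resulting vector of $T$ is supported on $e$, and its entry is a nonzero multiple of $d'_f$. This contradicts (3).

So every $x'_w$ lies on three distinct lines $F_g$. Almost surely, no three lines spanned by disjoint pairs of data points are concurrent. Hence two of the three lines share a data point, and $x'_w$ is that point. The $m$ points of $x'$ are distinct, which settles this case. From now on $n\ge3$.

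**Part III: Unsubdivided edges.** Let $g=ab$ be unsubdivided. By affine independence, any different flat meets the line $F_g$ only at $x_a$ or $x_b$. This comparison involves at most four data points when $n=3$, and at most five otherwise. It also uses that no subdivided edge is parallel to $g$ in $K$.

By Observation B.1, each end of $g$ in $H$ lies on a different flat as well as on $F_g$. Its two ends are therefore located at $x_a$ and $x_b$.

**Part IV: Subdivided edges.** Here $n\ge4$. Let $g$ have halves $e=av$ and $f=vb$, and let $S_g$ be the set of points where $F_g$ meets the other flats. If $n\ge5$, affine independence gives $S_g\subseteq\{x_a,x_b\}$. If $n=4$, planes spanned by disjoint triples almost surely meet in a single point, so $S_g$ is still finite. In both cases, affine independence of five points shows that the line $x_ax_v$ contains no point of $S_g$ other than $x_a$.

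Consequently, each line through two points of $S_g$ meets the line $x_ax_v$ at most once. These finitely many intersections depend only on $x$, so $z_e$ almost surely avoids them. Some end $w_g$ of $e$ in $H$ is therefore located outside $S_g$. By Part I and Observation B.1, its edges are exactly $e$ and $f$, and their directions are independent. In particular, the other ends of $e$ and $f$ are distinct.

We claim that these other ends are located at $x_a$ and $x_b$, in some order. If $n\ge5$, each has an edge other than $e,f$, and so lies in $S_g\subseteq\{x_a,x_b\}$. If $n=4$, Part III supplies a vertex of $H$ at every core point, incident to an unsubdivided edge. Together with the vertices $w_{g'}$, these account for all $m$ vertices. The other ends of $e$ and $f$ are not of the form $w_{g'}$, so they are core points in $F_g$. This proves the claim.

Suppose $e$ ends at $x_b$ and $f$ ends at $x_a$. Then $x'_{w_g}$ is the intersection of the lines $x_bz_e$ and $x_az_f$. The points $z_e,z_f$ lie on the open sides $x_ax_v$ and $x_vx_b$ of a triangle, so this intersection lies strictly between $x_b$ and $z_e$. That contradicts $z_e\in[x_b,x'_{w_g}]$.

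Hence $e$ ends at $x_a$ and $f$ ends at $x_b$, which gives $x'_{w_g}=x_v$. Parts III and IV show that every data point occurs in $x'$. ∎

#### B.2.1 Proof of Supporting Lemma

Let $D=nm+N$, so that $D\le nN$ by rigidity. The area formula (Evans & Gariepy, 1992) states that, for a smooth map $\Phi:\mathbb R^D\to\mathbb R^{nN}$ and a measurable set $E$,
$$\int_E\sqrt{\det(d\Phi^\top d\Phi)}=\int\#\big(E\cap\Phi^{-1}(y)\big)\,d\mathcal H^D(y),$$
where $\mathcal H^D$ is Hausdorff measure.

Fix one of the finitely many designs $H$. Let $U_H\subseteq\mathbb R^D$ be the open set where the points are distinct, no weight is 0 or 1, and $d\Phi_H$ is injective. Outside $U_H$, the left integrand vanishes almost everywhere. So $\Phi_H(\mathbb R^D\setminus U_H)$ is $\mathcal H^D$-null.

Cover $U_G$ and $U_H$ by countably many balls on which the respective maps are embeddings. Their images are manifolds of dimension $D$. Suppose two of them have different tangent spaces at a common point. Then some local defining function of the second has nonzero differential on the first. Near that point, their intersection lies in a submanifold of dimension $D-1$. All such points therefore form an $\mathcal H^D$-null set.

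By the area formula for $\Phi_G$, these two null sets have Lebesgue-null preimage in $U_G$. The set $U_G$ has full measure and $(x,\lambda)$ has a density. So $z$ almost surely avoids both sets, which gives the lemma. ∎

### B.3 Proof of Theorem 3.5

The lower bound follows from Theorem 3.2. For the upper bounds we verify redundancy with the following lemma and then apply Theorem 3.4. Paths always have distinct vertices.

**Lemma B.3.** Suppose a design contains edge-disjoint paths, each with at most $n$ edges, such that every vertex is an interior vertex of one of them. Then the design is rigid.

It suffices to cover the core vertices by paths in the core that have at most $n$ edges after subdivision. Any unused subdivided edge is itself a path covering its subdivision vertex.

**Part I: $n=2$.** On $\mathbb Z_m$, take the arcs $i\to i+1$ and $i\to i+2$, and one extra arc $0\to3$. The underlying graph is simple and has $2m+1$ edges.

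After deleting an arc with tail $u$, reverse the path $0\to1\to\dots\to u$, which is empty if $u=0$. Every vertex now has two outgoing arcs, and these form a path covering it.

**Part II: $n\ge3$.** Put $r=\min(n,6)$, so that $c_n=r/(r-1)$. Let $k=\lceil m/(r-1)\rceil$ if $n\ge4$, and $k=\lfloor m/2\rfloor$ if $n=3$. In both cases $k\ge4$.

The *prism* consists of two cycles $(a_i)$ and $(b_i)$ indexed by $\mathbb Z_k$, together with the rungs $a_ib_i$. Our core is the prism with the chords $a_0a_2$ and $b_0b_2$ added. We call each cycle with its chord a *side*. For $n\ge4$, subdivide $m-2k$ edges, chosen from:

- the rungs, if $n=4$;
- the rungs and the $a$-side, if $n=5$;
- all edges, if $n\ge6$.

This is possible because $0\le m-2k\le(r-3)k$. The design has $m+k+2\le c_nm+3$ edges, and for $n=4$ every core vertex lies on an unsubdivided edge. For $n=3$ we subdivide nothing.

A side with any one edge removed is connected and has as many edges as vertices. Its edges can therefore be assigned bijectively to incident vertices. Given such assignments on both sides, the edge assigned to $a_i$, the rung $a_ib_i$ and the edge assigned to $b_i$ form a path covering $a_i$ and $b_i$. This is the classical way, due to Kotzig, of splitting a cubic graph with a perfect matching into paths. After subdivision, each path has at most $r$ edges.

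If a side edge is deleted, set aside any edge of the other side and use these paths. If the rung $a_ib_i$ is deleted, set aside one side edge at $a_i$ and one at $b_i$ before making the assignments. Cover each of $a_i,b_i$ by its assigned edge and its set-aside edge, and cover the other vertices as before. The two special paths have two edges if $n\le4$, and at most four otherwise. The design is therefore redundant.

When $n=3$ and $m$ is odd, add one vertex joined to three distinct core vertices. After any deletion, two of its edges remain to cover it. So for $n=3$ we use at most $3m/2+7/2$ edges.

**Part III: $n\ge10$.** Use the prism without chords, with $k=\lceil m/5\rceil\ge4$, and subdivide $m-2k\le3k$ edges. The design has $m+k=\lceil6m/5\rceil$ edges. It suffices to cover the core by paths with at most five edges after any one deletion. By symmetry there are two cases.

If $a_1b_1$ is deleted, use
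$$a_0a_1a_2b_2b_1b_0\qquad\text{and}\qquad a_{i-1}a_ib_ib_{i-1}\quad(3\le i\le k).$$
If $a_1a_2$ is deleted, use
$$a_0a_1b_1b_2a_2a_3,\qquad b_2b_3a_3a_4b_4b_5,\qquad a_{i-1}a_ib_ib_{i+1}\quad(5\le i\le k).$$
In both cases the paths are edge-disjoint and their interiors contain every core vertex. ∎

#### B.3.1 Proof of Supporting Lemma

We need only one parameter value at which (1) is injective. Take points in general position. On the first and last edge of each path, put all the weight on the interior endpoint. Give every other edge weight $1/2$.

Let $(p,t)$ be in the kernel, and consider a path $v_0,\dots,v_\ell$ with edges numbered $1,\dots,\ell$. Its equations are
$$p_{v_1}=-t_1d_1,\qquad p_{v_{j-1}}+p_{v_j}=-2t_jd_j\quad(1<j<\ell),\qquad p_{v_{\ell-1}}=-t_\ell d_\ell.$$
The alternating sum of the left sides is zero. Since $\ell\le n$, the directions $d_1,\dots,d_\ell$ are independent, so every $t_j$ vanishes. Then $p$ vanishes on the interior of the path.

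The interiors cover all vertices, so $p=0$. Equation (1) then gives $t=0$. ∎

### B.4 Proof of Theorem 3.7

**Part I: One epoch.** The $m$ observed points explain themselves, using weight 1. They are almost surely distinct, so replacing $z_1$ by $2z_1-z_2$ gives a second explaining dataset. At least one of the two differs from $x$.

**Part II: Two epochs.** Consider the $2m$ arcs $i\to\pi_1(i)$ and $i\to\pi_2(i)$. For large $m$, the probability that some set of $s\le9$ vertices spans more than $s$ arcs is at most
$$\sum_{s=1}^9\binom ms\binom{2s}{s+1}\Big(\frac{s}{m-s}\Big)^{s+1}=O(1/m).$$
Fix permutations for which no such set exists, and delete the loops to obtain a design $G$. Any explanation of all the observations restricts to one for $G$. It is therefore enough to show that $G$ is identifying.

No vertex has two loops, and a vertex with a loop has two distinct neighbors without loops. Suppressing the looped vertices gives a loopless 4-regular core $K$. The condition on small sets also implies:

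- no subdivided edge has a parallel copy;
- a path with at most three edges in $K$ contains at most one subdivided edge;
- no set of $s\le4$ vertices of $K$ spans more than $s$ edges.

Indeed, restoring the subdivision vertices and their loops turns any violation into a set of at most nine vertices with more arcs than vertices. In particular, each core vertex lies on an unsubdivided edge, and parallel edges occur in vertex-disjoint pairs.

Orient each parallel pair as a directed 2-cycle, and give the remaining edges an Eulerian orientation. Every vertex now has two distinct in-neighbors and two distinct out-neighbors.

Delete any arc, let $u$ be its tail, and let $u\to w$ be the other arc leaving $u$. Some in-neighbor $y$ of $u$ is different from $w$ and has no arc to $w$. Otherwise $u$, $w$ and the two in-neighbors would span four edges on three vertices, or five edges on four.

Let $y^+$ be the other out-neighbor of $y$. The path $y^+,y,u,w$ covers $y$ and $u$, and uses only arcs leaving them. Cover every other vertex by its two outgoing arcs. These paths are edge-disjoint and have at most four edges after subdivision.

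By Lemma B.3, the design $G$ is redundant for $n\ge4$. By Theorem 3.4, it is identifying. ∎
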